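# Tight Policy Set Tradeoffs for Linear Adversarial MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear adversarial Markov decision process (MDP) can be learned by fixing a finite set of policies and treating its members as the arms of a linear bandit. This reduction, due to Kong, Zhang, Wang and Li, now attains $\tilde O(\sqrt K)$ regret over $K$ episodes, but its policy set is exponentially large. We determine how far the set can be shrunk if the learner may rebuild it. Let $d$ be the feature dimension and $H$ the horizon, and suppose the learner uses $B$ successive sets of $M\ge2$ policies each. We prove a regret lower bound of order $K M^{-O(B/(dH))}$, up to a factor $d$ and an additive $H$. It holds with two actions, known transitions, full information and an oblivious adversary. For $M$ at least a constant times $(dH)^3$, we match it with a simulator, up to polynomial factors, the unavoidable $\sqrt K$ term and the constant in the exponent. Thus $B\log M=\Theta(dH\log K)$ is necessary and sufficient for $\tilde O(\sqrt K)$ regret when $K$ is large. Under the exploratory assumption of Kong et al., the same threshold holds without a simulator, with $O(\log\log K)$ additional sets.

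## 1 Introduction

In reinforcement learning with adversarial losses, an agent acts in a fixed environment whose objective changes from episode to episode. When the state space is large, a standard model is the linear MDP, in which transitions and losses are linear in a known feature map (Jin et al., 2020).

Kong et al. (2023) observed that this problem is an instance of linear optimization, since the value of a policy is linear in its expected features. They build a finite policy set, estimate the expected features of every member, and run a linear bandit algorithm over the set. This gives $\tilde O(\sqrt K)$ regret with a simulator and $\tilde O(K^{4/5})$ without one. Liu, Wei and Zimmert (2024) improved the latter to $\tilde O(\sqrt K)$ through the same reduction.

Both works use a policy set of size $K^{\Omega(dH)}$. Recent efficient algorithms avoid such a set by constructing new policies in every episode (Liu, Wei and Zhou, 2026; Kulkarni et al., 2026). We study the range between these extremes. The learner chooses its policies from a *menu* of at most $M$ policies and may use at most $B$ menus in total. Our contributions are as follows.

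- **A lower bound.** For any fixed $\alpha<1$ and large $K$, regret $K^\alpha$ requires $B\log(2M)=\Omega(dH\log K)$ (Theorem 1). This applies in particular to both rates of Kong et al.
- **A matching algorithm.** For every $B$ and every $M\ge C(dH)^3$, we attain the lower bound with a simulator, in the sense stated in the abstract. Without a simulator, we attain the threshold for $\tilde O(\sqrt K)$ regret up to $O(\log\log K)$ extra menus (Theorem 2).
- **An extrapolation lemma.** We construct menus on which a linear function can be estimated and then safely extended to all policies (Lemma 2). A menu remains valid until a volume potential has fallen by a factor $M^{\Omega(1)}$.

**Table 1.** Policy sets for linear adversarial MDPs. Regret bounds omit polynomial factors in $d,H,\log K$ and additive terms independent of $K$.

| | Simulator | Exploratory assumption | $\log M$ | $B$ | Regret |
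|---|---|---|---|---|---|
| Kong et al. (2023) | yes | yes | $O(dH^2\log K)$ | $1$ | $\sqrt K$ |
| Kong et al. (2023) | no | yes | $O(dH^2\log K)$ | $1$, after exploration | $K^{4/5}$ |
| Liu et al. (2024) | no | no | $O(dH\log K)$ | $1$ | $\sqrt K$ |
| Liu et al. (2026); Kulkarni et al. (2026) | no | no | $0$ | $K$ | $\sqrt K$ |
| Theorem 1 (lower bound) | allowed | holds | any | any | $K(2M)^{-CB/(dH)}$ |
| Theorem 2(i)¹ | yes | no | any | any | $\sqrt K+KM^{-cB/(dH)}$ |
| Theorem 2(ii)¹ | no | yes | any | $O\big(\frac{dH\log (dHK)}{\log M}+\log\log K\big)$ | $\sqrt K$ |

¹ For $M\ge C(dH)^3$.

## 2 Related Work

**Linear adversarial MDPs.** Neu and Olkhovskaya (2021) treated known transitions, and Luo et al. (2021) treated unknown transitions. The closest works are those in Table 1. To our knowledge, no earlier work bounds the regret in terms of both the size and the number of policy sets. For $B=1$, the upper bound for $\sqrt K$ regret is due to Liu et al. (2024), and our lower bound reduces to a classical volume argument for quantization.

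**Limited adaptivity.** The case $M=1$ is a switching budget. With stochastic losses, $O(dH\log K)$ switches suffice in linear MDPs (Gao et al., 2021). With adversarial losses, $\sqrt K$ regret needs polynomially many switches even for experts (Altschuler and Talwar, 2018), so Theorem 2 needs some lower limit on $M$. Budgets on linear optimization oracle calls are a related resource, studied by Ito et al. (2019), Aggarwal (2026) and Weibel et al. (2026).

**Techniques we borrow.** Within a menu we use a variant of the optimistic GeometricHedge of Bartlett et al. (2008), with features estimated during learning as in Liu et al. (2024). The estimator is that of Wagenmaker and Jamieson (2022) and Kong et al. Maintaining a shrinking outer approximation of the feasible features follows Ito et al. (2019) and Liu et al. (2026).

Our potential is the characteristic function of a cone, familiar from interior point methods (Güler, 1996). Forcing a volume decrease with random samples is in the spirit of Bertsimas and Vempala (2004). The schedule $\tau\mapsto\sqrt{K\tau}$ comes from bandits with few switches (Cesa-Bianchi et al., 2013). Exploring one step at a time with a finite policy class appears in Qiao and Wang (2022).

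## 3 Preliminaries

An episodic MDP has a measurable state space, a finite or countable action set, horizon $H$, kernels $P_h$ and a known initial distribution.

**Definition 1 (Linear adversarial MDP).** There is a known map $\phi$ into the unit ball of $\mathbb R^d$ such that
$$P_h(\cdot\mid s,a)=\langle\phi(s,a),\mu_h(\cdot)\rangle,\qquad \ell_{k,h}(s,a)=\langle\phi(s,a),\theta_{k,h}\rangle\in[-1,1].$$
We assume $\|\theta_{k,h}\|_2\le\sqrt d$, and $\|\int g\,d\mu_h\|_2\le\sqrt d$ whenever $|g|\le1$.

An adaptive adversary chooses $\theta_k=(\theta_{k,h})_h$ from the history before episode $k$. An oblivious adversary fixes all $\theta_k$ in advance. The learner executes a Markov policy $\pi_k$ and observes its trajectory and the losses along it.

Let $\phi_{\pi,h}=\mathbb E_\pi[\phi(s_h,a_h)]$ be the feature visitation of $\pi$, and let $\phi_\pi=(\phi_{\pi,h})_h\in\mathbb R^{dH}$. The value of $\pi$ and the regret are
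$$V_k^\pi=\langle\phi_\pi,\theta_k\rangle,\qquad \mathrm{Reg}(K)=\sum_{k=1}^KV_k^{\pi_k}-\inf_\pi\sum_{k=1}^KV_k^\pi.$$

**Definition 2 ($(B,M)$-learner).** Before each episode, the learner holds a menu of at most $M$ Markov policies, possibly randomized, and it executes one of them. It may replace the menu at most $B-1$ times. All its choices may depend on past observations and on internal randomness.

We will refer to two assumptions of Kong et al. Write $\Lambda_{\pi,h}=\mathbb E_\pi[\phi(s_h,a_h)\phi(s_h,a_h)^\top]$.

**Assumption 1 (Exploratory assumption).** For a known $\lambda>0$ and each $h$, some unknown policy satisfies $\Lambda_{\pi,h}\succeq\lambda I$.

**Assumption 2 (Simulator).** The learner can sample a trajectory of any policy without using an episode or a menu.

Throughout, $K\ge16$ and $n=dH+1$. The letters $c,C$ denote positive absolute constants, and $\mathrm{poly}$ denotes a fixed polynomial in $d,H,\log(K/\delta)$. On $\mathbb R^{dH}$ we use the norm
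$$\|x\|=\frac{\sqrt d}{H}\sum_h\|x_h\|_2,$$
so that $|\langle x,\theta_k\rangle|/H\le\|x\|$ and $\|\phi_\pi\|\le\sqrt d$. We write $f_k(\pi)=V_k^\pi/H$.

## 4 Lower Bound

**Theorem 1.** For every $d\ge4$ and $H\ge1$, there is a linear MDP with two actions that satisfies Assumption 1 with $\lambda=c/d$ and has the following property. For every $(B,M)$-learner, some fixed sequence of losses in $[0,1]$ gives
$$\mathbb E[\mathrm{Reg}(K)]\ge\frac cd\,K\,(2M)^{-CB/(dH)}-H.$$
This holds even if the learner knows the transitions and observes $\theta_k$ after each episode.

In the construction, a policy determines $\Theta(dH)$ numbers in $[0,1]$, and the losses penalize their squared distance from a target. We divide these numbers into blocks of about $\log M$ coordinates. A menu of size $M$ is unlikely to approximate a fresh random target on even one block, so each target costs the learner a rebuild. The adversary visits every block in each of several stages of geometrically increasing length. It stops after a stage in which the learner is expected to rebuild rarely. The proof is in Appendix A.

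## 5 Algorithm

The algorithm maintains a set $O\subset\mathbb R^{dH}$ containing the feature visitations of a base class $\Pi$. It also maintains an affine function $y$ that is positive on $O$. The number $y(\phi_\pi)$ is a lower bound on the unused regret allowance against $\pi$. In each phase, the learner competes with its menu, estimates its advantage $\Delta$ over the menu's policies, and extends this estimate to all of $O$.

To choose the menus, consider the cone $\mathcal C_O=\{(u,ux):u\ge0,\ x\in\operatorname{conv}O\}\subset\mathbb R^n$. Extend each affine function $f$ to it linearly by $f(u,ux)=uf(x)$. Define
$$Z_O(y)=\int_{\mathcal C_O}e^{-y(z)}dz=(n-1)!\int_{\operatorname{conv}O}y(x)^{-n}dx,\tag{1}$$
and let $\nu_{O,y}$ be the probability measure on $\mathcal C_O$ with density $e^{-y}/Z_O(y)$.

The input is a target $R\in[\sqrt K,K]$. Set $\tau_0=K$ with a simulator and $\tau_0=K^{2/3}$ without one. The remaining parameters are
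$$\varepsilon=M^{-1/6},\quad L=\tfrac14\log\tfrac1\varepsilon,\quad\kappa=\frac1{22n},\quad\zeta=\frac{\kappa^2\sqrt K}{320\,\tau_0},\quad r_0=\frac{\kappa^2R}{4K}.$$
The subsections below supply the class $\Pi$, the estimates $\hat\phi_{k,\pi}$ with radii $b_k(\pi)$, and the routine run within a menu.

**Algorithm 1 (GeometricHedge with rebuilt menus).** Initialize $y\equiv R$, $\tau=\tau_0$, and $\mathcal R(\pi)=\mathbb R^{dH}$ for $\pi\in\Pi$. Repeat the following phase.

1. Let $k$ be the next episode. Intersect each $\mathcal R(\pi)$ with $\{x:\|x-\hat\phi_{k,\pi}\|\le b_k(\pi)+r_0\}$. Set $O=\bigcup_\pi\mathcal R(\pi)$ and $\nu=\nu_{O,y}$.
2. Take $X\subset O$ from Lemma 2. For each $x\in X$, choose $\pi_x$ with $x\in\mathcal R(\pi_x)$. The menu is $S=\{\pi_x:x\in X\}$.
3. Start the routine of Section 5.3 on $S$, and set $\Delta_0=0$. After its $t$-th episode it reports numbers $D_t(\pi)$. Put $c_t(x)=D_t(\pi_x)+\kappa y(x)$, and choose an affine $\Delta_t$ with $|\Delta_t-c_t|\le\kappa c_t$ on $X$.
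4. If $\nu\{\Delta_t\le L\}<\sqrt\varepsilon$, the phase is *complete*. Choose a convex combination $\Delta$ of $\Delta_{t-1}$ and $\Delta_t$ with $\nu\{\Delta\le L\}=\sqrt\varepsilon$. Otherwise, if $t=\lfloor\tau\rfloor$ or no episodes remain, the phase *expires* and $\Delta=\Delta_t$.
5. When the phase ends, replace $y$ by $y^+=(1-\frac1{2n})(y+\Delta)+R$. Replace $\tau$ by $\max\{\tau_0,\tau/3\}$ after a complete phase and by $\sqrt{K\tau}$ after an expired one.

The combination in step 4 exists by continuity, since $\nu\{f=L\}=0$ for every linear $f$. If another required object does not exist, a radius exceeds $\zeta$, or the budget $B$ would be exceeded, the learner keeps its menu and plays arbitrarily from then on. This will happen only on the failure event of the analysis.

### 5.1 Policy Construction

The base class is the greedy cover also used by Liu et al. (2024). Let $\xi=1/(3HK)$, and let $\mathcal W$ be a minimal $\xi$-net of the Euclidean ball of radius $2H\sqrt d$. For $w\in\mathcal W$, fix a decision rule that minimizes $\langle\phi(s,a),w\rangle$ over $a$ to within $\xi$. Let $\Pi=\mathcal W^H$ consist of all sequences of these rules.

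**Lemma 1.** We have $\log|\mathcal W|=O(d\log(nK))$. For every loss sequence,
$$\min_{\pi\in\Pi}\sum_kV_k^\pi\le\inf_\pi\sum_kV_k^\pi+1.$$

The next lemma selects the menus.

**Lemma 2.** Let $M\ge Cn^3$, let $O$ be compact with nonempty interior, and let $y$ be affine and positive on $O$. There is $X\subset O$ with $|X|\le M$ such that the following holds. If $\Delta$ is affine, $\Delta\ge0$ on $X$, and $\nu_{O,y}\{\Delta\le L\}\ge\sqrt\varepsilon$, then:

- (a) $\Delta\ge-y/2$ on $O$.
- (b) Every affine $f$ with $|f|\le\Delta$ on $X$ satisfies $|f|\le\Delta+2y$ on $O$.
- (c) $Z_O(y+\Delta)\le(1+\varepsilon)Z_O(y)$. If $\nu_{O,y}\{\Delta\le L\}=\sqrt\varepsilon$, then $Z_O(y+\Delta)\le3\varepsilon^{1/4}Z_O(y)$.

Both lemmas are proved in Appendix D.

### 5.2 Feature Visitation Estimation

Let $\mathbb E_k$ denote expectation given the history and $\theta_k$, before $\pi_k$ is drawn.

**Lemma 3.** With a simulator, the learner can compute estimates such that, with probability at least $1-\delta$, the following hold over the episodes of Algorithm 1:

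- (E1) $\|\hat\phi_{k,\pi}-\phi_\pi\|\le b_k(\pi)\le\zeta$ for all $k$ and $\pi\in\Pi$.
- (E2) $\sum_k\mathbb E_k[b_k(\pi_k)^2]\le\Gamma$, for a known $\Gamma=\mathrm{poly}$.

Without a simulator, suppose that Assumption 1 holds with $\lambda\ge4/K$ and that $M\ge Cn^3$. The same guarantee then holds after a warm-up of $\mathrm{poly}\cdot(\sqrt K+\lambda^{-3})$ episodes, which uses $O(1+n\log(nK)/\log M)$ menus. In this case we also have:

- (E3) There are norms $N_k$, nonincreasing in $k$, with $N_k(x)\le\zeta\|x\|$ and $b_k(\pi)/2\le N_k(\phi_\pi)\le2b_k(\pi)$.

The proof is in Appendix C.

### 5.3 Learning within a Menu

Number the episodes of a phase $k=1,2,\dots$, and set
$$\eta=\frac{\kappa}{2\sqrt K},\qquad\gamma=3n\eta,\qquad W=\frac{320}{\kappa^2}\sqrt{K/\tau}.$$
Since $\tau\ge\tau_0\ge K^{2/3}$, we have $W\zeta\le1$. For a function $g$ and a distribution $q$ on $S$, write $g(q)=\sum_\pi q(\pi)g(\pi)$.

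In episode $k$, let $z_\pi=(1,\hat\phi_{k,\pi})$, and let $e_k$ be a G-optimal design on these vectors. Draw $\pi_k$ from
$$p_k=(1-\gamma)q_k+\gamma e_k,\qquad q_k(\pi)\propto\exp\Big(-\eta\sum_{j<k}(\hat f_j-U_j)(\pi)\Big).$$
Let $o_k$ be the episode's total loss divided by $H$, and let $\Sigma_k=\sum_\pi p_k(\pi)z_\pi z_\pi^\top$. Define
$$\hat f_k(\pi)=z_\pi^\top\Sigma_k^\dagger z_{\pi_k}o_k,\qquad v_k(\pi)=z_\pi^\top\Sigma_k^\dagger z_\pi,\qquad U_k=\frac{v_k}{\sqrt K}+Wb_k.$$
The routine reports $D_t(\pi)=\sigma+\sum_{k\le t}(\hat f_k(\pi)-\hat f_k(q_k))$, with $\sigma$ chosen below. The bonus $U_k$ is larger than a regret bound would need, and this makes the reports accurate in a relative sense.

**Lemma 4.** There is $\sigma=\mathrm{poly}\cdot\sqrt K$ such that, outside an event of probability $\delta$, (E1) and (E2) imply the following in every phase, for all $t$ and $\pi\in S$:
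$$\Big|D_t(\pi)-\sigma-\sum_{k\le t}\big(f_k(\pi)-f_k(\pi_k)\big)\Big|\le\kappa D_t(\pi),\qquad W\sum_{k\le t}b_k(\pi)\le D_t(\pi).$$

## 6 Analysis

By Lemma 2(a,b), the function $y$ remains a positive lower bound on the unused allowance, which bounds the regret. By Lemma 2(c), each complete phase lowers $\log Z_O(y)$ by $\Omega(\log M)$. This potential can fall by only $O(n\log(nK/R))$ in total, which bounds the number of menus.

**Theorem 2.** Let $M\ge C(dH)^3$. The following hold with probability at least $1-\delta$, under bandit feedback and against an adaptive adversary.

(i) Under Assumption 2, for every $B\ge1$ there is a $(B,M)$-learner with
$$\mathrm{Reg}(K)\le\mathrm{poly}\cdot\big(\sqrt K+KM^{-cB/(dH)}\big).$$

(ii) Under Assumption 1 and without a simulator, if
$$B\ge C\Big(\frac{dH\log(dHK)}{\log M}+\log\log K\Big),$$
there is a $(B,M)$-learner with $\mathrm{Reg}(K)\le\mathrm{poly}\cdot(\sqrt K+\lambda^{-3})$.

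The proofs of Lemma 4 and Theorem 2 are in Appendix B.

**Discussions.** By Theorem 1, expected regret at most $R$ requires
$$B\log(2M)\ge c\,dH\log\frac{cK}{d(R+H)}.$$
For a single menu, the bound $\log|\Pi|=O(dH^2\log K)$ of Kong et al. can therefore be improved by a factor of order $H$, as in Liu et al. (2024), and no further. Settling for $K^{4/5}$ regret instead of $\sqrt K$ changes only the constant.

Rebuilding divides the required $\log M$ by $B$, until the menus reach polynomial size. For example, with a simulator and $0<\beta<1$, menus of size $\exp((dH)^\beta)$ require $\Theta((dH)^{1-\beta}\log K)$ rebuilds when $dH$ and $K$ are large.

The upper bounds concern the policies executed, and we make no claim about running time. We have not optimized the polynomial factors in the regret.

## 7 Conclusion

In the reduction of linear adversarial MDPs to linear optimization, the number and the size of the policy sets trade off through the product $B\log M$. The threshold for this product is $dH\log K$. It remains open to find the exact constant in the exponent, and to decide whether Theorem 2(ii) needs Assumption 1 or the $\log\log K$ term.

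## Appendix A. Construct the Hard Instance

This appendix proves Theorem 1.

**The MDP.** Let $m=\lfloor(d-1)/2\rfloor$. At every step, the state $(i,s)$ is uniform on $[m]\times[0,1]$, independently of the past. The actions are $a\in\{0,1\}$, and
$$\phi((i,s),a)=\tfrac12\,(1,\ a\mathbf e_i,\ as\,\mathbf e_i).$$
If $d$ is even, append the coordinate $s/2$. The first coordinate of $\mu_h$ is twice the uniform measure and the others vanish, so the transitions satisfy Definition 1.

To check Assumption 1, write $2\langle v,\phi\rangle=g_0(s)+a\,g_i(s)$, where the coefficients of the affine functions $g_0,\dots,g_m$ are the entries of $v$. Under uniformly random actions, its second moment is
$$\frac1{2m}\sum_{i=1}^m\int_0^1\big(g_0^2+(g_0+g_i)^2\big)\ge\frac1{6m}\sum_{i=1}^m\int_0^1(g_0^2+g_i^2)\ge\frac cm\|v\|_2^2.$$

**The losses.** For a block $I\subset[H]\times[m]$ and a target $u\in[0,1]^I$, let
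$$\ell_h((i,s),a)=\begin{cases}\frac12+\frac12a(s-u_{h,i})&\text{if }(h,i)\in I,\\ \frac12&\text{otherwise.}\end{cases}$$
This loss lies in $[0,1]$. It is linear in $\phi$ with coefficients in $[-1,1]$, so it is admissible.

For a policy $\pi$, let $x_{h,i}(\pi)=\mathbb P_\pi(a_h=1\mid i_h=i)$. Then $\mathbb E_\pi[a_hs_h\mid i_h=i]\ge x_{h,i}^2/2$, with equality for the threshold rule $a=\mathbf 1\{s\le x_{h,i}\}$. Hence
$$V^\pi-\Big(\frac H2-\frac{\|u\|_2^2}{4m}\Big)\ge\frac{\|x_I(\pi)-u\|_2^2}{4m},\tag{2}$$
with equality for threshold policies. Call the left side the *excess* of $\pi$. The subtracted term does not depend on $\pi$, so regret can be computed from excesses.

**The sequence.** Set
$$r=\min\{mH,\lceil\log 2M\rceil\},\quad G=\lfloor mH/r\rfloor,\quad\rho=\frac{(2M)^{-2/r}}{18},\quad g=\lceil8/\rho\rceil+1,\quad J=\lceil4B/G\rceil.$$
Fix $G$ disjoint blocks of size $r$. A Euclidean ball of radius $\sqrt{\rho r}$ in $\mathbb R^r$ has volume at most $(2\pi e\rho)^{r/2}\le1/(2M)$. Thus, for any fixed menu $S$ and a uniform target $u$,
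$$\mathbb P\Big(\min_{\pi\in S}\|x_I(\pi)-u\|_2^2>\rho r\Big)\ge\tfrac12.\tag{3}$$

There are $J$ stages. Stage $j$ consists of one segment for each block, each of length
$$t_j=g^{j-1}\big\lfloor K/(2Gg^{J-1})\big\rfloor.$$
Each segment uses its block with a fresh uniform target. The total length is at most $K$, and any remaining episodes have zero loss. Suppose for now that $t_1\ge1$.

Call a segment *interrupted* if the menu is not the same in all its episodes. At most $B-1$ segments are interrupted. So in some stage $j$, the expected number of interrupted segments is at most $B/J\le G/4$. Fix this $j$ and replace all losses after stage $j$ by zero. This does not change the learner's behavior up to the end of that stage.

A segment's target is independent of the menu in its first episode. By (3), stage $j$ therefore has in expectation at least $G/4$ uninterrupted segments in which every menu policy has excess at least $\rho r/(4m)$. Excesses are nonnegative, so the learner's expected total excess is at least $G\rho rt_j/(16m)$.

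Compare with the threshold policy that uses the targets of stage $j$ on all $G$ blocks. Its excess is zero in stage $j$ and at most $r/(4m)$ in each earlier episode. There are at most $Gt_j/(g-1)\le G\rho t_j/8$ earlier episodes. Therefore
$$\mathbb E[\mathrm{Reg}(K)]\ge\frac{G\rho r\,t_1}{32m}\ge\frac{\rho rK}{64\,m\,g^{J-1}}-H\ge\frac{Kg^{-J}}{8m}-H.$$
Some realization of the targets attains this bound. If $t_1=0$, the same chain of inequalities holds for the zero loss sequence.

It remains to bound $g^J$. We have $\log g\le C+2\log(2M)/r$. Since $r\le2\log(2M)$ and $J-1\le8Br/(mH)$,
$$(J-1)\log g=O\big(B\log(2M)/(mH)\big).$$
Either $r\ge\log(2M)$ or $r=mH$, so also $\log g=O(1+\log(2M)/(mH))$. As $m\ge d/4$, the theorem follows. ∎

## Appendix B. Analysis of Algorithm 1

We use a standard form of Freedman's inequality. If $Y_k$ are martingale differences with $|Y_k|\le1/\eta$, then with probability at least $1-2e^{-\iota}$,
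$$\Big|\sum_{k\le t}Y_k\Big|\le\eta\sum_{k\le t}\mathbb E_kY_k^2+\iota/\eta\quad\text{for all }t.\tag{4}$$

### Proof of Lemma 4

Take $\iota=\log(2K(|\Pi|+3)/\delta)$. We apply (4) at most $|\Pi|+3$ times in each of at most $K$ phases. All sums are over $k\le t\le\tau$.

By the Kiefer–Wolfowitz theorem, $v_k(\pi)\le n/\gamma=1/(3\eta)$ on $S$, and hence $|\hat f_k|\le1/(3\eta)$. We also have
$$v_k(p_k)\le n,\qquad q_k\le2p_k,\qquad\mathbb E_k\hat f_k(\pi)^2\le v_k(\pi),\qquad \hat f_k^2(p_k)\le v_k(\pi_k).$$
By (E1), $f_k(\pi)$ is within $b_k(\pi)$ of a linear function of $z_\pi$. Cauchy–Schwarz gives
$$|\mathbb E_k\hat f_k(\pi)-f_k(\pi)|\le b_k(\pi)+\sqrt{v_k(\pi)\,b_k^2(p_k)}\le b_k(\pi)+\eta v_k(\pi)+b_k^2(p_k)/\eta.$$
Note that $2\eta v_k+b_k\le\kappa U_k$. Let $q'_k$ be either $q_k$ or a fixed point mass. Then (4) and (E2) give
$$\Big|\sum(\hat f_k-f_k)(q'_k)\Big|\le\kappa\sum U_k(q'_k)+(\iota+\Gamma)/\eta.\tag{5}$$

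The next three quantities are each at most $\mathrm{poly}\cdot\sqrt K$. The first bound uses (E2), and the other two use (4):
$$\sum U_k(q_k)\le2n\sqrt K+2W\sqrt{\tau\Gamma},$$
$$\Big|\sum\big(f_k(q_k)-f_k(\pi_k)\big)\Big|\le(2\gamma+\eta)K+\iota/\eta,$$
$$\eta\sum v_k(\pi_k)\le2\eta nK+\iota.$$

Since $\eta|\hat f_k-U_k|\le1$ and $\eta U_k\le1$, the regret of exponential weights on the losses $\hat f_k-U_k$ is at most
$$\frac{\log|S|}\eta+\eta\sum(\hat f_k-U_k)^2(q_k)\le\frac\iota\eta+4\eta\sum v_k(\pi_k)+2\sum U_k(q_k).$$
Combining these bounds with (5), there is a known $Q=\mathrm{poly}\cdot\sqrt K$ such that
$$D_t(\pi)-\sigma\ge\sum U_k(\pi)-Q,$$
$$\Big|D_t(\pi)-\sigma-\sum\big(f_k(\pi)-f_k(\pi_k)\big)\Big|\le\kappa\sum U_k(\pi)+Q.$$
Choose $\sigma=Q+Q/\kappa$. Then $D_t(\pi)\ge\sum U_k(\pi)+Q/\kappa$, which gives both claims. ∎

### Proof of Theorem 2

We work on the events of Lemmas 3 and 4, each applied with $\delta/2$. By (E1), every $\mathcal R(\pi)$ contains the ball of radius $r_0$ around $\phi_\pi$. After step 1 of a phase beginning at episode $k$, every $x\in\mathcal R(\pi)$ satisfies
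$$\|x-\phi_\pi\|\le2b_k(\pi)+r_0\le2\zeta+r_0\le1.\tag{6}$$
We show by induction that, after step 1 of each phase,
$$y(x)\ge R\quad\text{and}\quad\tau\|x-\phi_\pi\|\le\kappa^2y(x)\qquad\text{for all }\pi\in\Pi,\ x\in\mathcal R(\pi).\tag{7}$$
When $\tau=\tau_0$, the second inequality follows from the first, because $\tau_0(2\zeta+r_0)\le\kappa^2R$. In particular, (7) holds initially.

**The update is valid.** Within a phase, define the affine functions
$$A_t(x)=\sum_{k\le t}\big(\langle x,\theta_k\rangle/H-f_k(\pi_k)\big),\qquad\Delta_t^*=A_t+\sigma+\kappa y\quad(t\ge1),$$
and let $\Delta_0^*=0$. For $x\in X$, Lemma 4 and (7) give
$$|\Delta_t^*(x)-c_t(x)|\le\kappa D_t(\pi_x)+\kappa^2y(x)=\kappa c_t(x).$$
So step 3 is feasible, and any solution satisfies $|\Delta_t^*-\Delta_t|\le3\kappa\Delta_t$ on $X$.

Suppose the phase ends at time $t$. Let $\Delta^*$ be the combination of $\Delta_{t-1}^*$ and $\Delta_t^*$ with the same weights as $\Delta$. Then $\Delta\ge0$ and $|\Delta^*-\Delta|\le3\kappa\Delta$ on $X$. By Lemma 2(a,b), on $O$ we have
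$$y\le2(y+\Delta),\qquad\Delta^*\ge\Delta-3\kappa(\Delta+2y).$$
By (6), each summand of $A_t$ is at most $3$ in absolute value on $O$, so $\Delta^*\le A_t+\sigma+\kappa y+3$. Together these give
$$y+A_t+\sigma+3\ge(1-3\kappa)(y+\Delta)-4\kappa y\ge(1-11\kappa)(y+\Delta).$$
Since $11\kappa=1/(2n)\le1/4$, we conclude that on $O$,
$$\max\{R,\ y/3\}\le y^+\le y+A_t+R+\sigma+3.\tag{8}$$
The regions only shrink, so (8) preserves (7) after a complete phase.

**An expired phase improves the estimates.** Suppose a phase expires and another follows. This can happen only without a simulator, and then $t=\lfloor\tau\rfloor\ge\tau/2$. Let $N$ be the norm from (E3) at the start of the next phase. For $x\in X$, we use (E3), Lemma 4, (7) and $W\zeta\le1$ to get
$$N(x)\le N(\phi_{\pi_x})+\zeta\|x-\phi_{\pi_x}\|\le\frac{4D_t(\pi_x)+\kappa^2y(x)}{W\tau}\le\frac{5\Delta(x)}{W\tau}.$$
The norm $N$ is the supremum of the linear functions $f$ with $|f|\le N$. Applying Lemma 2(b) to each of them, after rescaling, gives on all of $O$
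$$N\le\frac{5(\Delta+2y)}{W\tau}\le\frac{15(y+\Delta)}{W\tau}\le\frac{20\,y^+}{W\tau}.$$
For $x$ in the new region $\mathcal R(\pi)$, (6) and (E3) give
$$\|x-\phi_\pi\|\le4N(\phi_\pi)+r_0\le4N(x)+4\zeta\|x-\phi_\pi\|+r_0.$$
As $\zeta\le1/8$, it follows that
$$\sqrt{K\tau}\,\|x-\phi_\pi\|\le\frac{160\sqrt{K\tau}}{W\tau}\,y^+(x)+2Kr_0=\frac{\kappa^2}2\big(y^+(x)+R\big)\le\kappa^2y^+(x).$$
This completes the induction for (7).

**The number of phases.** Let $p_0=\lceil C_2n\log(nK)\rceil$ for a large constant $C_2$. Our goal is a regret bound of $O(Hp_0(R+\sigma))$. We may assume $(p_0+1)(R+\sigma+3)\le K$, since otherwise a single fixed policy meets this goal.

Consider the first $p\le p_0$ phases, of which $P$ are complete and $E$ expire. Summing (8) gives, on $O$,
$$0<y(x)\le\sum_k\big(\langle x,\theta_k\rangle/H-f_k(\pi_k)\big)+(p+1)(R+\sigma+3)\le4K,\tag{9}$$
where the sum is over the episodes of these phases.

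The set $\operatorname{conv}O$ always contains a ball of radius $r_0$ and lies in a ball of radius $2\sqrt d$. By (1), the ratio of the initial value of $Z_O(y)$ to its current value is at most
$$(4K/R)^n(2\sqrt d/r_0)^{n-1}\le\exp\big(Cn\log(nK/R)\big).$$
Shrinking $O$ and adding $R$ to $y$ can only decrease $Z_O(y)$, and $(1-\frac1{2n})^{-n}\le2$. By Lemma 2(c), an expired phase therefore multiplies $Z_O(y)$ by at most $3$. A complete phase multiplies it by at most $6\varepsilon^{1/4}\le M^{-1/48}$, as $M$ exceeds a large constant. Hence
$$\tfrac1{48}P\log M\le Cn\log(nK/R)+E\log3.\tag{10}$$

With a simulator, $E\le1$. Without one, we take $R=\sqrt K$ and track $u=\log(K/\tau)\ge0$. A complete phase raises $\log(1+u)$ by at most $\log(1+\log3)$. An expired phase halves $u$, which lowers $\log(1+u)$ by at least $\log(4/3)$ when $u\ge1$. An expired phase with $u<1$ is either the last phase or lasts at least $K/(2e)$ episodes. Thus $E\le3P+O(\log\log K)$.

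In both cases, since $M$ exceeds a large constant, (10) yields
$$P\le C_1n\log(nK/R)/\log M.\tag{11}$$
For large $C_2$ this forces $p<p_0$, so these bounds cover the entire run.

**The regret.** Evaluate (9) at $x=\phi_\pi$ and apply Lemma 1. The regret is at most $H(p_0+1)(R+\sigma+3)+1=\mathrm{poly}\cdot R$, plus $2H$ for each warm-up episode.

For (i), take $R=\max\{\sqrt K,\ nKM^{-B/(2C_1n)}\}$. If $R>K$, the claim is trivial. Otherwise (11) gives $P\le B/2<B$, so the number of menus is at most $P+1\le B$.

For (ii), the claim is trivial if $\lambda<4/K$ or if the warm-up needs more than $K$ episodes. Otherwise, add the episodes and menus of Lemma 3 to the bounds above. ∎

## Appendix C. Construct the Feature Visitation Estimators

This appendix proves Lemma 3. With a simulator, estimate each $\phi_\pi$ to accuracy $\zeta$ by averaging sampled trajectories, and set $b_k\equiv\zeta$. Here $K\zeta^2\le1$, so (E1) and (E2) hold. From now on there is no simulator.

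**Regression.** Let $\mathcal G$ consist of all coordinates of $s\mapsto\phi(s,\pi_h(s))$ and all products of two such coordinates, for each decision rule $\pi_h$ of Section 5.1. For $g\in\mathcal G$, put $w_{g,h}=\int g\,d\mu_h$. Using all earlier episodes $j$, define
$$\Lambda_h=I+\sum_j\phi_{j,h}\phi_{j,h}^\top,\qquad\hat w_{g,h}=\Lambda_h^{-1}\sum_j\phi_{j,h}\,g(s_{j,h+1}),$$
where $\phi_{j,h}=\phi(s_{j,h},a_{j,h})$. By the self-normalized bound of Abbasi-Yadkori et al. (2011, Theorem 2), with probability at least $1-\delta/3$, at all times and for all $g$ and $h<H$,
$$\|\hat w_{g,h}-w_{g,h}\|_{\Lambda_h}\le\beta:=\sqrt d+\sqrt{d\log(1+K)+2\log(3H|\mathcal G|/\delta)}.$$

For $\pi\in\Pi$, let $T_h=\int\phi(s,\pi_{h+1}(s))\,d\mu_h(s)^\top$, so that $\phi_{\pi,h+1}=T_h\phi_{\pi,h}$. Its rows are vectors $w_{g,h}$. Let $\hat T_h$ have the estimated rows, and set $\hat\phi_{\pi,1}=\phi_{\pi,1}$ and $\hat\phi_{\pi,h+1}=\hat T_h\hat\phi_{\pi,h}$.

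Every product $T_h\cdots T_i$ has operator norm at most $\sqrt d$. Indeed, for a unit vector $v$, we have $v^\top T_h\cdots T_i=\int g\,d\mu_i^\top$ with $g(s)=\mathbb E_\pi[v^\top\phi(s_{h+1},a_{h+1})\mid s_{i+1}=s]\in[-1,1]$. The identity
$$\hat\phi_{\pi,h}-\phi_{\pi,h}=\sum_{i<h}T_{h-1}\cdots T_{i+1}(\hat T_i-T_i)\hat\phi_{\pi,i}$$
then gives
$$\|\hat\phi_{\pi,h}-\phi_{\pi,h}\|_2\le d\beta\sum_{i<h}\|\hat\phi_{\pi,i}\|_{\Lambda_i^{-1}}.\tag{12}$$

Set $\chi=\min\{\zeta/\sqrt d,\ \lambda/(64d^{7/2})\}$ and $\lambda_0=(2dH\beta/\chi)^2$. Suppose that $\Lambda_i\succeq\lambda_0I$ for all $i<h$. Induction in (12) gives $\|\hat\phi_{\pi,i}\|_2\le2$ and $\|\hat\phi_{\pi,i}-\phi_{\pi,i}\|_2\le\chi$ for all $i\le h$.

Each entry of $\Lambda_{\pi,h}$ equals some $\langle w_{g,h-1},\phi_{\pi,h-1}\rangle$, and its plug-in estimate has error at most $2\sqrt d\chi$. So every $\Lambda_{\pi,h}$ with $\pi\in\Pi$ is known to within $\lambda/(32d^2)$ in operator norm. For $h=1$ it is known exactly.

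**The class $\Pi$ explores every direction.** Fix $h$ and a unit vector $v$. Let $a^\pm$ be the decision rules of the net points nearest to $\pm v$, and put $g^\pm(s)=\langle v,\phi(s,a^\pm(s))\rangle^2$. Then
$$g^+(s)+g^-(s)\ge\sup_a\langle v,\phi(s,a)\rangle^2-6\xi.$$
By Assumption 1, some policy has $\mathbb E\,g^\pm(s_h)\ge\lambda/2-3\xi$ for one of the two signs. Maximizing this expectation is a planning problem with a linear reward at step $h-1$. By the argument for Lemma 1, the rules of $\Pi$ solve it to within $3\xi(h-1)$. Hence some $\pi\in\Pi$ satisfies
$$v^\top\Lambda_{\pi,h}v\ge\lambda/2-1/K\ge\lambda/4.\tag{13}$$

A few prefixes suffice for this purpose. Fix $h_0<h$, and suppose the estimates at step $h_0$ have error at most $\chi$. Choose a barycentric spanner of these estimates (Awerbuch and Kleinberg, 2008). It consists of at most $d$ policies $\pi^i$ whose estimates express every $\hat\phi_{\pi,h_0}$ with coefficients in $[-1,1]$.

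For the policy $\pi$ in (13), the left side equals $\langle w,\phi_{\pi,h_0}\rangle$, where $\|w\|_2\le\sqrt d$ and $w$ depends on $\pi$ only through its rules after step $h_0$. Following $\pi^i$ up to step $h_0$ and $\pi$ afterwards gives the value $\langle w,\phi_{\pi^i,h_0}\rangle\ge0$. Therefore
$$\max_i\langle w,\phi_{\pi^i,h_0}\rangle\ge\frac{\lambda/4-\sqrt d(d+1)\chi}{d}\ge\frac\lambda{8d}.\tag{14}$$

**Warm-up.** We achieve $\Lambda_h\succeq\lambda_0I$ for $h=1,\dots,H$ in order. Let $j=\lfloor\log(M/d)/\log|\mathcal W|\rfloor$.

If $j\ge1$, split the steps into consecutive groups of length at most $j$. For the group following step $h_0$, let $\Pi'$ combine the spanner prefixes with all choices of rules inside the group and a fixed rule afterwards. The first group needs no prefix. Then $|\Pi'|\le d|\mathcal W|^j\le M$, and $\Pi'$ is the menu for the whole group. If $j=0$, let $\Pi'=\Pi$.

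At step $h$, by (13) or (14), each unit vector $v$ has some $\pi\in\Pi'$ with $v^\top\Lambda_{\pi,h}v\ge\lambda/(8d)$. Every positive semidefinite matrix of trace one has an eigenvalue of at least $1/d$. By the minimax theorem, some mixture over $\Pi'$ therefore has covariance at least $\frac{\lambda}{8d^2}I$.

Choose the mixture whose estimated covariance has the largest minimum eigenvalue. Its true covariance is at least $\frac{\lambda}{16d^2}I$. By Carathéodory's theorem, we may take its support to have at most $d^2+1$ policies, and this support is the menu when $j=0$. By the matrix Chernoff bound, running the mixture for $O(d^2(\lambda_0+\log(3dH/\delta))/\lambda)$ episodes gives $\Lambda_h\succeq\lambda_0I$ with probability at least $1-\delta/(3H)$.

The warm-up uses $\lceil H/j\rceil$ menus if $j\ge1$, and $H$ menus if $j=0$. In both cases this is $O(1+n\log(nK)/\log M)$. Since $\lambda_0\le\mathrm{poly}\cdot(K^{1/3}+\lambda^{-2})$ and $K^{1/3}/\lambda\le\sqrt K+\lambda^{-3}$, its length is as claimed.

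**Verifying (E1)–(E3).** Before episode $k$, define
$$N_k(x)=d^{3/2}\beta\sum_h\|x_h\|_{\Lambda_h^{-1}},\qquad b_k(\pi)=N_k(\hat\phi_{k,\pi}).$$
These norms are nonincreasing in $k$, and after the warm-up $N_k(x)\le\frac\chi2\|x\|$. By (12), $\|\hat\phi_{k,\pi}-\phi_\pi\|\le b_k(\pi)$. Hence $|N_k(\phi_\pi)-b_k(\pi)|\le\frac\chi2b_k(\pi)$, which proves (E3). It also gives $b_k(\pi)\le2N_k(\phi_\pi)\le\chi\sqrt d\le\zeta$, which completes (E1).

For (E2), Jensen's inequality gives
$$\mathbb E_k[b_k(\pi_k)^2]\le4d^3\beta^2H\sum_h\mathbb E_k\|\phi_{k,h}\|_{\Lambda_h^{-1}}^2.$$
For each $h$, the elliptical potential lemma bounds $\sum_k\|\phi_{k,h}\|^2_{\Lambda_h^{-1}}$ by $2d\log(1+K)$. The summands lie in $[0,1]$. By (4) with $\eta=1/2$, the sum of their conditional expectations is at most $4d\log(1+K)+4\log(6H/\delta)$ for all $h$, with probability at least $1-\delta/3$. ∎

## Appendix D. Construct the Policy Set and the Menus

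### Proof of Lemma 1

The bound on $|\mathcal W|$ is the usual volume bound for nets. As Kong et al. note, $\frac1K\sum_kV_k^\pi$ is the value of $\pi$ under the average loss. For that loss, the optimal action-value function at step $h$ is $\langle\phi,w_h\rangle$ with $\|w_h\|_2\le2H\sqrt d$. The rule of the net point nearest to $w_h$ minimizes it to within $3\xi$. By backward induction, the resulting policy is suboptimal by at most $3\xi H=1/K$. ∎

### Proof of Lemma 2

Write $\nu=\nu_{O,y}$. Open halfspaces through the origin of $\mathbb R^n$ have VC dimension $n$. By the ε-net theorem (Haussler and Welzl, 1987), some set of $O(n\varepsilon^{-1}\log(1/\varepsilon))$ nonzero points of $\mathcal C_O$ meets every such halfspace of $\nu$-measure greater than $\varepsilon$.

Each of these points is $(u,ux)$, where $x$ is a convex combination of at most $n$ points of $O$. Let $X$ collect all these points of $O$. Then $|X|=O(n^2\varepsilon^{-2})=O(n^2M^{1/3})$, which is at most $M$ when $M\ge Cn^3$. By construction, for every affine $f$,
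$$f\ge0\text{ on }X\quad\Longrightarrow\quad\nu\{f<0\}\le\varepsilon.\tag{15}$$

We claim that if $f\ge0$ on $X$ and $\nu\{f\le t\}\ge\varepsilon e^{\alpha t}$ for some $\alpha,t>0$, then
$$\nu\{f\le s\}\le\varepsilon e^{\alpha s}\ \text{ for all }s<0,\qquad\text{and}\qquad y+\alpha f\ge0\text{ on }O.\tag{16}$$
This is clear if $f\equiv0$. Otherwise let $F(s)=\nu\{f\le s\}$, so that $F(0)\le\varepsilon$ by (15). Marginals of log-concave functions are log-concave (Prékopa, 1973), so $F$ is log-concave. For $s<0$ this gives
$$F(s)^tF(t)^{-s}\le F(0)^{t-s}\le\varepsilon^{t-s}.$$
Substituting $F(t)\ge\varepsilon e^{\alpha t}$ proves the first part of (16).

It follows that $\int_{\mathcal C_O}e^{-y-\alpha'f}<\infty$ for every $0<\alpha'<\alpha$. This integral would diverge if $y+\alpha'f$ were negative at a point of $O$, since it would then be negative on a subcone with nonempty interior. Letting $\alpha'\to\alpha$ proves the second part.

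(a) Since $\sqrt\varepsilon=\varepsilon e^{2L}$, apply (16) to $\Delta$ with $t=L$ and $\alpha=2$.

(b) Both $\Delta+f$ and $\Delta-f$ are nonnegative on $X$. Applying (15) to $\Delta-f$ gives
$$\nu\{\Delta+f\le2L\}\ge\sqrt\varepsilon-\varepsilon\ge\varepsilon^{3/4}=\varepsilon e^{L},$$
where we used $\varepsilon\le1/16$. Apply (16) to $\Delta+f$ with $t=2L$ and $\alpha=1/2$ to get $f\ge-\Delta-2y$. The same argument applies to $-f$.

(c) Let $F$ be the distribution function of $\Delta$ under $\nu$. Then
$$\frac{Z_O(y+\Delta)}{Z_O(y)}=\mathbb E_\nu e^{-\Delta}=\int_{-\infty}^\infty F(s)e^{-s}ds.$$
By (16) with $\alpha=2$, the integral over $s<0$ is at most $\varepsilon$. The integral over $s\ge0$ is at most $1$. If $F(L)=\sqrt\varepsilon$, the latter is at most $\sqrt\varepsilon+e^{-L}$, and the total is at most $3\varepsilon^{1/4}$. ∎
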